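# A sharp limit on moderate deviation zones for the $L_1$-norm of kernel density estimators with data-driven centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known zones of normal moderate deviations for $\|f_n-\mathbf Ef_n\|_1$ use its exact mean, which depends on the unknown density. We study how far the zone can extend when this mean is replaced by an arbitrary statistic. The kernel has compact support and bounded variation. The densities are $\gamma$-Hölder with tail probabilities $O(t^{1-p})$, and the bandwidth satisfies $n^{-a}\le h\le n^{-b}$ with $0<b\le a<1/(1+\gamma)$. Let $2<p\le\infty$ and $1\le x_n=o(h^{-\beta})$, where $\beta=\min\{1/6,\gamma(1-1/p)/2\}$. Then some statistic gives normal tail asymptotics on $(0,x_n)$, uniformly over the class, if and only if
$$x_n=o\big((nh)^{-1/p}\sqrt{nh^2\log n}\,\big).$$
The optimal statistic is explicit. For zones of larger order within this range, every statistic fails at a generic fixed density of the class.

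---

Consider independent real observations $X,X_1,X_2,\dots$ with a common density $f$, bandwidths $h=h_n\to0$, and the estimator
$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$
Throughout, $K$ is a function of bounded variation which vanishes outside $[-1/2,1/2]$ and has integral one. It may change sign. We write $\kappa=\sup|K|$, denote the norm of $L_1(\mathbf R)$ by $\|\cdot\|$, and put
$$T_n=\sqrt n\,\|f_n-\mathbf Ef_n\|,\qquad m_n=m_n(f)=\mathbf ET_n .$$

The study of the limit law of the $L_1$-error goes back to a question of Devroye and Györfi [5]. Central limit theorems were obtained by Csörgő and Horváth [3] under regularity conditions, and Beirlant and Mason [1] developed a general Poissonization method. That method led to the following result, which Giné, Mason and Zaitsev [9] extended to families of kernels.

**Theorem 1** (Mason; see [6, Theorem 8.9]). *If $h\to0$ and $nh^2\to\infty$, then $(T_n-m_n)/\sigma$ is asymptotically standard normal for every density $f$. Here*
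$$\sigma^2=\|K^2\|\int_{-1}^1\varphi(\rho(t))\,dt>0,\qquad \rho(t)=\frac{\int K(u)K(u+t)\,du}{\|K^2\|},$$
$$\varphi(r)=\frac2\pi\big(r\arcsin r+\sqrt{1-r^2}-1\big).$$

Moderate deviations on the logarithmic scale were studied by Gao [8]. Zaitsev [14, 15] controlled the relative error of the normal approximation. To describe his results, let $\overline\Phi=1-\Phi$ be the standard normal tail. For a given sequence $x_n\ge1$ and a centering $\widetilde m_n$, set
$$R_n(f,\widetilde m_n)=\sup_{0<x<x_n}\ \max_\pm\ \bigg|\frac{\mathbf P_f\{\pm(T_n-\widetilde m_n)>\sigma x\}}{\overline\Phi(x)}-1\bigg| .$$
By [14], $R_n(f,m_n)\to0$ if $x_n$ is small compared with several quantities. One of them is $\sqrt{nh^2}/|E_n|$, where $E_n$ is a set carrying most of the mass of $f$ and $|E_n|$ is its measure. In [15] these quantities are estimated for densities with power-type zeros, poles and tails. All the resulting zones are $o(\sqrt{nh^2})$.

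Since $\sigma$ depends only on $K$, the one obstacle to using these theorems for confidence statements about $\|f_n-\mathbf Ef_n\|$ is the unknown $m_n$. This paper determines the restriction on the zone that arises when $m_n$ is replaced by a statistic. A restriction of the form $\sqrt{nh^2}/|E_n|$ turns out to be necessary, up to a factor which is exactly $\sqrt{\log n}$.

Fix $1<p\le\infty$, $0<\gamma\le1$ and $M>2$. Let $\mathcal F$ be the class of densities such that
$$|f(x)-f(y)|\le M|x-y|^\gamma\quad(x,y\in\mathbf R),\qquad \int_{|x|>Mt}f(x)\,dx\le t^{1-p}\quad(t>1).\tag{1}$$
Finite $p$ corresponds to decay like $|x|^{-p}$, and $p=\infty$ means that $f$ vanishes outside $[-M,M]$. The class is uniformly bounded and closed in $L_1$, so it is a complete metric space. From now on we assume that, for large $n$,
$$n^{-a}\le h\le n^{-b},\qquad\text{where }0<b\le a<\frac1{1+\gamma}.\tag{2}$$
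Put
$$\delta_n=\frac{(nh)^{1/p}}{\sqrt{nh^2\log n}},\qquad \beta=\min\Big\{\frac16,\ \frac\gamma2\Big(1-\frac1p\Big)\Big\}.\tag{3}$$
For finite $p$, the numerator of $\delta_n$ is the distance at which $|x|^{-p}$ falls to $1/(nh)$, that is, to one observation per window. It plays the role of $|E_n|$.

A *statistic* is any measurable function of $X_1,\dots,X_n$. It may depend on $K$, $h$, $x_n$ and the parameters of $\mathcal F$. Our first result is the lower bound.

**Theorem 2.** *Assume (2). Let $1<p\le\infty$ and $1\le x_n\le h^{-1/6}$, and let $\widetilde m_n$ be arbitrary statistics.*

(i) *There is $c>0$, depending only on $K,p,\gamma,M$, such that*
$$\sup_{f\in\mathcal F}R_n(f,\widetilde m_n)\ge c\min\{1,x_n\delta_n\}-o(1).$$

(ii) *If $\limsup x_n\delta_n=\infty$, then $\limsup R_n(f,\widetilde m_n)>0$ for every $f$ outside a meagre subset of $\mathcal F$. In particular, this holds for a dense set of fixed densities.*

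We next define a statistic that attains the bound. Put $Y=X/h$, $Y_i=X_i/h$, $\xi(u)=K(u-Y)$ and $\xi_i(u)=K(u-Y_i)$. Then
$$T_n=n^{-1/2}\|V\|,\qquad V(u)=\sum_{i=1}^n\big(\xi_i(u)-\mathbf E\xi(u)\big).\tag{4}$$
For real $s$, and for $\operatorname{Re}z>0$ or $z=0$, let
$$q(s)=e^{\mathrm is}-1-\mathrm is,\qquad q_z(s)=\frac{q(s)}{1-zq(s)}.$$
The denominator does not vanish, because $\operatorname{Re}q\le0$. With $\ell=\frac18\log(1/h)$, define
$$\widehat H(u,z)=\frac1\pi\int_{\mathbf R}\Big(1-\prod_i\big(1+q_z(t\xi_i(u))\big)\Big)\frac{dt}{t^2},$$
$$\Psi(u)=\frac1{\pi\mathrm i\ell^2}\int_{1-\mathrm i\infty}^{1+\mathrm i\infty}\widehat H(u,z)\frac{e^{\ell z}}{z^3}\,dz,\qquad \widehat m_n=\frac1{\sqrt n}\int_{\mathbf R}\Psi(u)\,du.\tag{5}$$
These integrals converge absolutely, as shown below, and $\Psi$ is real by conjugation symmetry. For a Poissonized sample, the product at $z=0$ is an unbiased estimator of the characteristic function of $V(u)$, but it is very unstable. On the line $\operatorname{Re}z=1$ it is bounded by one. The contour integral extrapolates from this line towards the origin. Note that $\widehat m_n$ does not involve $p$, $\gamma$ or $M$.

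**Theorem 3.** *Assume (2), and let $2<p\le\infty$. If $1\le x_n=o(h^{-\beta})$ and $x_n\delta_n\to0$, then*
$$\sup_{f\in\mathcal F}R_n(f,\widehat m_n)\to0 .$$

**Corollary 1.** *Assume (2). Let $2<p\le\infty$ and $1\le x_n=o(h^{-\beta})$. Statistics satisfying $\sup_{\mathcal F}R_n(f,\widetilde m_n)\to0$ exist if and only if $x_n\delta_n\to0$. Statistics for which $(T_n-\widetilde m_n)/\sigma$ is asymptotically standard normal uniformly over $\mathcal F$ exist if and only if $\delta_n\to0$.*

For the last assertion, take $x_n=1$ in Theorem 2, and let $x_n\to\infty$ slowly in Theorem 3.

The lower bound concerns data-driven centering only. With the exact mean and $p>2$, Lemma 4 below gives a zone growing as a power of $n$ even when $\delta_n\to\infty$. We do not claim that the side condition $x_n=o(h^{-\beta})$ is necessary.

The logarithm in (3) is related to known effects in the estimation of nonsmooth functionals. The use of two priors with almost equal mixtures comes from that field; see Lepski, Nemirovski and Spokoiny [11] and, for Poisson mixtures, Wu and Yang [13]. The closest result known to me is that of Jiao, Han and Weissman [10], who found a $\sqrt{\log n}$ gain in estimating the $L_1$-distance between discrete distributions. Complex analysis is applied to such problems by Polyanskiy and Wu [12].

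Two further difficulties arise here. The lower bound deals with probabilities as small as $\exp(-n^c)$, for which the usual total variation estimate is too crude. In the upper bound, $\mathbf E|V(u)|$ depends on the whole density inside a window, so approximating a function of one cell probability does not suffice. Lemma 1 and formula (5) address these two points.

We turn to the proofs. Below, $L=\log n$ and $n$ is sufficiently large. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $K,p,\gamma,M,a,b$. We often use the identity
$$|s|=\frac1\pi\int_{\mathbf R}(1-\cos st)\,\frac{dt}{t^2}.\tag{6}$$
Write $P_\lambda(k)=e^{-\lambda}\lambda^k/k!$ and $\psi(\lambda)=\sum_k|k-\lambda|P_\lambda(k)$. For a signed measure $\nu$, let $P_\nu(k)=\int P_\lambda(k)\,\nu(d\lambda)$.

**Lemma 1.** *There are absolute constants $A\ge1$ and $c>0$ with the following property. For large $L$ there exist probability measures $\nu_0,\nu_1$ on $[0,AL]$, with means at most $A$, such that*
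$$\sup_{k\ge0}\Big|\frac{P_{\nu_1}(k)}{P_{\nu_0}(k)}-1\Big|\le e^{-2L},\qquad \int\psi\,d\nu_1-\int\psi\,d\nu_0\ge\frac c{\sqrt L}.$$

*Proof.* Fix a nonzero, smooth, even function $\theta\ge0$ supported in $\{1\le|t|\le2\}$. Put $\chi(s)=\int e^{\mathrm ist}\theta(t)\,dt$, and scale $\theta$ so that $\|\chi\|\le1/4$. The function $\chi$ is real, even and rapidly decreasing. Fourier inversion and (6) give
$$\int\chi(s)\,ds=0,\qquad \int|s|\chi(s)\,ds=-2\int\theta(t)t^{-2}\,dt\ne0 .$$
Let $\omega=\lceil25L\rceil^{1/2}$. Let $\nu$ be the image of the signed measure $\omega\chi(\omega(y-1))e^{-y^2}dy$ on $\mathbf R$ under $y\mapsto y^2$. Then $\int(1+\lambda)\,d|\nu|\le1/4$, and
$$P_\nu(k)=\omega\int\theta(t)e^{-\mathrm i\omega t}\int e^{\mathrm i\omega ty-2y^2}\frac{y^{2k}}{k!}\,dy\,dt .$$
Move the inner integral to the line $\operatorname{Im}y=(\omega/6)\operatorname{sign}t$, take absolute values, and sum over $k$. This yields
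$$\sum_k|P_\nu(k)|\le C\omega\int e^{-y^2+3(\omega/6)^2-\omega^2/6}\,dy\le C\omega e^{-\omega^2/12}.$$

The function $\psi(\lambda)=2\sum_k(\lambda-k)^+P_\lambda(k)$ is Lipschitz and satisfies $\psi(\lambda)\le\sqrt\lambda$. Its derivative jumps by $2/e$ at $\lambda=1$. Hence $G(y)=e^{-y^2}\psi(y^2)$ is Lipschitz, and its derivative jumps by $4e^{-2}$ at $y=1$. By dominated convergence,
$$\omega\int\psi\,d\nu=\int\omega\big(G(1+s/\omega)-G(1)\big)\chi(s)\,ds\ \longrightarrow\ 2e^{-2}\int|s|\chi(s)\,ds\ne0 .$$

Restrict $\nu$ to $[0,\omega^2]$. This removes variation at most $e^{-\omega^2}$ and changes $\int\psi\,d\nu$ by at most $\omega e^{-\omega^2}$. Then add an atom at zero to make the total mass zero. The resulting measure $\widetilde\nu$ satisfies
$$\int(1+\lambda)\,d|\widetilde\nu|\le\frac12,\qquad |P_{\widetilde\nu}(k)|\le C\omega e^{-\omega^2/12},\qquad \Big|\int\psi\,d\widetilde\nu\Big|\ge\frac c\omega .$$

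Let $\tau$ be the probability measure on $\{0,1,\dots,4\omega^2\}$ with weights proportional to $(1+j)^{-3}$. Its mean is bounded. For $k\le4\omega^2$ we have $P_\tau(k)\ge\tau\{k\}P_k(k)\ge c\omega^{-7}$. For $k>4\omega^2$,
$$|P_{\widetilde\nu}(k)|\le P_{\omega^2}(k)=e^{\omega^2}2^{-k}P_{2\omega^2}(k)\le C\omega^6e^{-\omega^2}P_\tau(k).$$
Thus $|P_{\widetilde\nu}(k)|\le C\omega^8e^{-\omega^2/12}P_\tau(k)$ for all $k$. The two probability measures $\widetilde\nu^{\pm}+(1-\widetilde\nu^+(\mathbf R))\tau$, taken in the appropriate order, have the required properties. ∎

Suppose that for each $n$ we are given a density $g$, an integer $S$ and an interval $J$ of length $2Sh$ such that, for some fixed $\varepsilon_0>0$,
$$h^{-1/2}\le S\le n^{1-\varepsilon_0},\qquad n\int_Jg\le S/L.\tag{7}$$
Divide $J$ into $S$ equal intervals, with midpoints $hy_1,\dots,hy_S$. Let $\Delta_j$ be the triangular density with center $hy_j$ and half-width $h/L$. For $\lambda\in[0,AL]^S$ put $\Lambda=\sum_j\lambda_j$ and
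$$f_\lambda=\Big(1-\frac\Lambda n\Big)g+\frac1n\sum_{j=1}^S\lambda_j\Delta_j,\qquad \mathcal G_n=\{f_\lambda:\Lambda\le2AS\}.$$

**Lemma 2.** *Assume (2) and (7), and let $1\le x_n\le h^{-1/6}$. There is $c_0>0$, depending only on $K$, such that for arbitrary statistics $\widetilde m_n$,*
$$\sup_{f\in\mathcal G_n}R_n(f,\widetilde m_n)\ge c_0\min\Big\{1,\frac{x_nS}{\sqrt{nL}}\Big\}-o(1).$$

*Proof.* For $i=0,1$, draw the $\lambda_j$ independently from $\nu_i$. Generate a sample from $f_\lambda$ as follows. Draw multinomial counts $N_j$ with $n$ trials and probabilities $\lambda_j/n$, and put $N=\sum_jN_j$. Take $N_j$ points from $\Delta_j$ and $n-N$ *background* points from $g$, and permute them at random. Call the joint law $\mathbf P_i$.

Define $\mathbf Q_i$ in the same way, but with conditionally independent Poisson counts $N_j$ of means $\lambda_j$, and with no background points if $N>n$. The *labelled sample* consists of the points together with the components from which they came. Given the counts, its law does not depend on $\lambda$. By Lemma 1, its likelihood ratio under $\mathbf Q_1$ and $\mathbf Q_0$ therefore equals $1+O(1/n)$ everywhere.

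Put $B=\min\{S,\sqrt n\}/L$, and let $N_J$ be the number of background points in $J$. Let $\Omega_i$ be the event on which
$$|N-\Lambda|\le B,\quad \Big|\sum_j|N_j-\lambda_j|-S\int\psi\,d\nu_i\Big|\le B,\quad \Lambda\le2AS,\quad N_J\le\frac{3S}L .$$
Under $\mathbf Q_i$ the pairs $(\lambda_j,N_j)$ are independent, and $\mathbf E\exp\{(N_j+\lambda_j)/L\}\le C$. By Bernstein's inequality, each of the first three conditions fails with probability at most $2\exp\{-cB^2/(SL^2)\}$. By (7) and Chernoff's bound, the fourth fails with probability at most $e^{-S/L}$.

The density of $\mathbf P_i$ with respect to $\mathbf Q_i$ is $P_{n-\Lambda}(n-N)/P_n(n)$, understood as zero for $N>n$. Since $\Lambda\le ALS=o(n)$, Stirling's formula shows that this density is bounded and equals $1+o(1)$ uniformly on $\Omega_i$. In particular,
$$\mathbf P_i(\Omega_i^c)+\mathbf Q_i(\Omega_i^c)\le\eta_n:=C\exp\big\{-cL^{-4}\min\{S,n/S\}\big\}.\tag{8}$$

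Define
$$V_0(u)=\sum_{\text{background}}\Big(K(u-Y_k)-\int K(u-x/h)g(x)\,dx\Big),\qquad U=n^{-1/2}\|V_0\|.$$
The variable $U$ is a function of the labelled sample. Bounded variation gives $\|K(\cdot-s)-K\|\le C|s|$. Hence, on $\Omega_i$,
$$\Big\|V-V_0-\sum_j(N_j-\lambda_j)K(\cdot-y_j)\Big\|\le\|K\|\,|N-\Lambda|+\frac{C(N+\Lambda)}L\le\frac{CS}L .$$
The functions $K(\cdot-y_j)$ have disjoint supports. The integral of $|V_0|$ over the union of these supports is at most $\|K\|(N_J+n\int_Jg)\le CS/L$. Therefore
$$|T_n-U-e_i|\le\frac{C'S}{L\sqrt n}\quad\text{on }\Omega_i,\qquad\text{where } e_i=\frac{\|K\|S}{\sqrt n}\int\psi\,d\nu_i .\tag{9}$$
By Lemma 1, $e_1-e_0-2C'S/(L\sqrt n)\ge d:=c_1S/\sqrt{nL}$, with an absolute constant $c_1>0$.

For real $y$, consider the event
$$E=\big\{N\le n,\ \ U-\widetilde m_n>y-e_0-C'S/(L\sqrt n)\big\},$$
which is determined by the labelled sample. By (9), $T_n-\widetilde m_n>y$ implies $E$ on $\Omega_0$, while $E$ implies $T_n-\widetilde m_n>y+d$ on $\Omega_1$. The likelihood comparisons give
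$$\mathbf P_0(E\cap\Omega_0)\le(1+o(1))\mathbf Q_0(E)\le(1+o(1))\mathbf Q_1(E)\le(1+o(1))\mathbf P_1(E\cap\Omega_1)+2\eta_n .$$
Since $f_\lambda\in\mathcal G_n$ on $\Omega_i$, it follows that, uniformly in $y$,
$$\sup_{\mathcal G_n}\mathbf P_f\{T_n-\widetilde m_n>y+d\}\ge(1-o(1))\inf_{\mathcal G_n}\mathbf P_f\{T_n-\widetilde m_n>y\}-C\eta_n.\tag{10}$$

Take $s=\min\{d/\sigma,1/3\}$, $x=\min\{x_n/2,1/s\}$ and $y=\sigma x$. Then $x+s<x_n$. We have both $x^2\le S^{2/3}$ and $x^2\le9+CnL/S^2$. As $S$ and $n/S$ exceed positive powers of $n$, (8) gives $\eta_n=o(\overline\Phi(x))$.

Let $R$ be the supremum in the lemma; we may assume $R\le1$. From (10) and $\overline\Phi(x+s)\le e^{-xs}\overline\Phi(x)$ we obtain $(1+R)e^{-xs}\ge1-R-o(1)$. Hence $2R\ge1-e^{-xs}-o(1)$. It remains to note that $xs\ge\min\{x_nd/(2\sigma),1/6\}$. ∎

*Proof of Theorem 2.* We place families $\mathcal G_n$ inside $\mathcal F$, close to an arbitrary $f\in\mathcal F$. Fix $0<\varepsilon<1/2$ and choose $\varepsilon'>0$ with $\int\min\{f,\varepsilon'\}\le\varepsilon$. Put
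$$g(x)=(1-\varepsilon)(f(x)-\varepsilon')^++s\,(1-|x|)^+,$$
where $s\le2\varepsilon$ makes $g$ a density. Then $\|g-f\|\le4\varepsilon$, and $g$ has compact support. It satisfies the two inequalities in (1) with Hölder constant $M-\varepsilon(M-2)$ and with right-hand side $(1-\varepsilon)t^{1-p}$, respectively.

Let $t_n=(nh)^{1/p}$ and $S=\lfloor\varepsilon_1t_n/h\rfloor$, where $\varepsilon_1>0$ is small and fixed.

If $p<\infty$, take $\varepsilon_1=\varepsilon/(2A)$ and $J\subset[t_n,2t_n]$. The added peaks have total mass at most $2AS/n\le\varepsilon t_n^{1-p}$. They contribute to the tail integral in (1) only when $t<t_n$, so the tail condition is preserved.

If $p=\infty$, then $f(M)=0$. We choose $\varepsilon_1$ so that $g$ vanishes on $[M-2\varepsilon_1,M]$, and put $J$ in this interval.

In both cases $g=0$ on $J$ for large $n$, and (7) holds. The sum of the peaks has height at most $AL^2/(nh)$. Its Hölder constant is at most $AL^{2+\gamma}/(nh^{1+\gamma})$, which tends to zero by (2). Thus, for large $n$, the family $\mathcal G_n$ lies in $\mathcal F$ and within distance $5\varepsilon$ of $f$. Since $S/\sqrt{nL}\sim\varepsilon_1\delta_n$, Lemma 2 with one fixed choice of $f$ and $\varepsilon$ proves (i).

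For (ii), consider the sets
$$\mathcal F_k=\{f\in\mathcal F:\ R_n(f,\widetilde m_n)\le c_0/2\ \text{ for all }n\ge k\}.$$
Replacing $f$ by $f'$ changes $T_n$, for a given sample, by at most $\sqrt n\|K\|\|f-f'\|$. It changes the law of the sample by at most $n\|f-f'\|$ in variation. So the law of $T_n-\widetilde m_n$ depends weakly continuously on $f$. As $\overline\Phi$ is continuous and $(0,x_n)$ is open, each $\mathcal F_k$ is closed.

Along a subsequence with $x_n\delta_n\to\infty$, Lemma 2 and the construction above show that no $\mathcal F_k$ has an interior point. Their union is therefore meagre, and its complement is dense by Baire's theorem. ∎

We pass to the upper bound. Until the examples, $p>2$, and all estimates are uniform in $f\in\mathcal F$. Put
$$w(u)=\mathbf P\{|u-Y|\le1/2\},\qquad v(u)=n\mathbf E\xi^2(u),\qquad p_j=\mathbf P\{j-1/2\le Y\le j+3/2\}.$$
Then $w\le Ch$, $\int w=1$ and $v\le\kappa^2nw$. Also, $w(u)\le p_j\le Ch$ for $u\in[j,j+1]$.

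For $t\ge1$, at most $Ct/h$ indices satisfy $|j|h\le3Mt$. Split the remaining indices into dyadic blocks and apply the Cauchy–Schwarz inequality and (1) in each block. Their contribution to $\sum\sqrt{p_j}$ is at most $Ch^{-1/2}t^{1-p/2}$, and it is zero if $p=\infty$. Taking $t=(nh)^{1/p}$ and then $t=1$, we get
$$\sum_j\min\{1,\sqrt{np_j}\}\le CS_n,\qquad \int\sqrt{w(u)}\,du\le Ch^{-1/2},\qquad\text{where }S_n=\frac{(nh)^{1/p}}h.\tag{11}$$

**Lemma 3.** *Assume (2) and $p>2$. For large $n$ and all $f\in\mathcal F$,*
$$\mathbf P_f\big\{|\widehat m_n-m_n|>C(\delta_n+\sqrt h)\big\}\le\exp(-h^{-1/2}).$$

*Proof.* Direct calculation gives
$$-\operatorname{Re}q_z(s)=\frac{1-\cos s}{|1-zq(s)|^2}+(\operatorname{Re}z)\,|q_z(s)|^2.\tag{12}$$
Hence $\operatorname{Re}q_z\le0$ and $|q_z|\le1/\operatorname{Re}z$. Moreover, $|q(s)|\le\min\{s^2/2,2|s|\}$, so $|q_z(s)|\le s^2$ whenever $|z|s^2\le1$.

On the line $\operatorname{Re}z=1$, these facts give $|1+q_z|\le1$ and $|q_z(s)|\le\min\{1,|z|s^2\}$. Consequently,
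$$|\widehat H(u,z)|\le C\sqrt{|z|}\sum_i|\xi_i(u)|,\qquad |\Psi(u)|\le Ce^\ell\sum_i|\xi_i(u)|.\tag{13}$$
This justifies definition (5).

We first evaluate (5) on a sample whose size is Poisson with mean $n$, keeping $h$, $\ell$ and the factor $n^{-1/2}$ unchanged. Expectation in this model is denoted by $\mathbf E^*$.

*The bias.* Fix $u$ and omit it from the notation. Put
$$F_z(t)=\exp\{n\mathbf Eq_z(t\xi)\},\qquad H(z)=\frac1\pi\int(1-F_z(t))\,\frac{dt}{t^2}.$$
Then $\mathbf E^*\widehat H(z)=H(z)$ for $\operatorname{Re}z=1$. We always have $|1-F_z(t)|\le2$, and $|1-F_z(t)|\le vt^2$ if $|z|\kappa^2t^2\le1$. Thus $H$ is analytic for $\operatorname{Re}z>0$, and $|H(z)|\le C(\sqrt v+\sqrt{|z|})$.

We may therefore move the contour to $\operatorname{Re}z=1/\ell$. Since $\int e^{\ell z}z^{-3}dz=\pi\mathrm i\ell^2$ along this line,
$$|\mathbf E^*\Psi-H(0)|\le\frac C{\ell^2}\int_{\operatorname{Re}z=1/\ell}\frac{|H(z)-H(0)|}{|z|^3}\,|dz|.\tag{14}$$

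Let $D(t)=n\mathbf E(1-\cos t\xi)$, so that $D(t)\ge vt^2/3$ for $|t|\le1/\kappa$. We need a standard estimate from the theory of concentration functions: for every interval $I$ of length $1/\kappa$,
$$\int_Ie^{-4D(t)/9}\,dt\le2\int e^{-4D(t)/9}(1-\kappa|t|)^+\,dt\le\frac C{\sqrt{1+v}}.\tag{15}$$
To verify it, bound the indicator of $I$ by twice a translate of $(1-\kappa|t|)^+$. This triangular function has a nonnegative Fourier transform, and $e^{-4D/9}$ is a characteristic function. The integral is therefore largest when the translate is centered at zero.

Let $\operatorname{Re}z=1/\ell$, $t_z=1/(4\kappa|z|)$ and $\lambda_*=\min\{1,nw\}$. For $|t|\le t_z$ we have $|zq(t\xi)|\le1/2$. Then (12) and $|q_z-q|\le2|z||q|^2$ give
$$|F_z(t)-F_0(t)|\le2e^{-4D(t)/9}\min\big\{1,\ |z|\,n\mathbf E|q(t\xi)|^2\big\}.$$
We split the integral for $H(z)-H(0)$ into three parts.

The part with $|t|\le\min\{t_z,1/\kappa\}$ is at most
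$$C|z|\int_{|t|\le1/\kappa}vt^2e^{-cvt^2}\,dt\le C|z|\min\{1,v\}.$$

By (15), the part with $1/\kappa<|t|\le t_z$ is at most
$$\frac C{\sqrt{1+v}}\sum_{j\ge1}\min\{j^{-2},|z|v\}\le C\sqrt{\frac{|z|v}{1+v}}.$$

For $|t|>t_z$ we use
$$|1-F_z(t)|\le\min\{2,\ell nw\}\le2\sqrt{\ell\lambda_*},$$
$$|1-F_0(t)|\le\min\{2,2\kappa|t|nw\}\le2\sqrt{\lambda_*}\,\big(1+\sqrt{\kappa|t|}\big).$$
This part is at most $C\sqrt{\lambda_*}\,(|z|\sqrt\ell+\sqrt{|z|})$.

Since $|z|\ge1/\ell$ and $\min\{1,v\}\le C\lambda_*$, the three bounds add up to $|H(z)-H(0)|\le C|z|\sqrt{\ell\lambda_*}$. By (14),
$$|\mathbf E^*\Psi-H(0)|\le C\sqrt{\lambda_*/\ell}.\tag{16}$$

Next we compare $H(0)$ with $\mathbf E|V|$ for the sample of fixed size. Put $\zeta=\mathbf Ee^{\mathrm it\xi}-1$. Then $\operatorname{Re}\zeta=-D/n$, and $|\zeta|^2\le2wD/n$ by the Cauchy–Schwarz inequality. As $w\le1/2$, both $|1+\zeta|$ and $|e^\zeta|$ are at most $e^{-D/(2n)}$. Using $|e^\zeta-1-\zeta|\le|\zeta|^2/2$, we get
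$$|\mathbf Ee^{\mathrm itV}-F_0(t)|=|(1+\zeta)^n-e^{n\zeta}|\le wDe^{-D/4}\le Cw\min\{1,vt^2\}.$$
By (6), $\big|\mathbf E|V|-H(0)\big|\le Cw\sqrt v\le Cw\sqrt{nh}$. We integrate this bound and (16) over $u$, and use (11) and $\ell\ge bL/8$. The result is
$$|\mathbf E^*\widehat m_n-m_n|\le C(\delta_n+\sqrt h).\tag{17}$$

*The fluctuations.* Let $\widehat v=\sum_i\xi_i^2(u)$ and $\operatorname{Re}z=1$. If $\sqrt{|z|}\,|s|$ is small enough, then
$$\log(1+q_z(s))=-s^2/2+O\big(\sqrt{|z|}\,|s|^3\big).$$
Hence, for $|t|\le c/\sqrt{|z|}$,
$$\Big|\prod_i(1+q_z(t\xi_i))-e^{-t^2\widehat v/2}\Big|\le C\sqrt{|z|}\,|t|^3\,\widehat v\,e^{-t^2\widehat v/4}.$$
For other $t$ the left side is at most 2. Integration against $t^{-2}$ gives $|\widehat H(u,z)-\sqrt{2\widehat v/\pi}|\le C\sqrt{|z|}$. Therefore
$$\big|\Psi(u)-\sqrt{2\widehat v/\pi}\big|\le Ce^\ell.\tag{18}$$

Bernstein's inequality for Poisson sums gives $(\mathbf E^*|\widehat v-v|^k)^{1/k}\le Ck(1+\sqrt v)$ for $k\ge2$. Treating $v\le1$ and $v>1$ separately, we deduce that $(\mathbf E^*|\sqrt{\widehat v}-\sqrt v|^k)^{1/k}\le Ck$.

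Set $Z_j=\int_j^{j+1}\Psi(u)\,du$. Then
$$\mathbf E^*|Z_j-\mathbf E^*Z_j|^k\le k!\,(Ce^\ell)^k\min\{1,np_j\},\qquad k\ge2.$$
For $np_j>1$ this follows from (18) and Minkowski's inequality. For $np_j\le1$ it follows from (13), which bounds $|Z_j|$ by $Ce^\ell$ times a Poisson variable with mean $np_j$.

The $Z_j$ with even indices are independent, and so are those with odd indices. Bernstein's inequality, (11) and $S_n\ge1/h$ yield
$$\mathbf P^*\Big\{|\widehat m_n-\mathbf E^*\widehat m_n|>\frac{S_n}{\sqrt{n\ell}}\Big\}\le4\exp\Big(-\frac{cS_n}{\ell e^{2\ell}}\Big)\le4\exp\Big(-\frac{ch^{-3/4}}\ell\Big).$$
Conditioning on the sample size being $n$ increases this bound by a factor at most $C\sqrt n$. Together with (17) and (2), this proves the lemma. ∎

We also need a result for exact centering that is uniform over $\mathcal F$ and does not require $nh^2\to\infty$. Its proof uses the martingale decomposition familiar from Devroye's concentration bounds [4], together with the following two theorems.

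*Fan and Shao* [7, Theorem 2.2]. Let $W$ be a sum of martingale differences bounded by $\varepsilon\le1/2$. Suppose that the sum $\Gamma$ of their conditional variances satisfies $\mathbf P\{|\Gamma-1|\ge y\}\le2e^{-y^2/\varepsilon^2}$ for all $y>0$. Then, for $0\le x=o(1/\varepsilon)$,
$$\big|\log\big(\mathbf P\{W>x\}/\overline\Phi(x)\big)\big|\le C\big(x^3\varepsilon+(1+x)\varepsilon|\log\varepsilon|\big).$$

*Bentkus* [2]. Let $Z_i$ be independent centered vectors in $\mathbf R^2$ whose sum has identity covariance. On convex sets, the law of the sum differs from the standard normal law by at most $C\sum\mathbf E|Z_i|^3$. In particular, it differs by at most $2C\varepsilon$ if all $|Z_i|\le\varepsilon$.

**Lemma 4.** *Assume (2) and $p>2$. If $1\le x_n=o(\min\{h^{-\beta},(nh)^{1/4}\})$, then $\sup_{\mathcal F}R_n(f,m_n)\to0$.*

*Proof.* Let $\mu$ be the law of $Y$, let $\mathcal A_k$ be generated by $X_1,\dots,X_k$, and put $U_k=V-\xi_k$. Define
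$$G_k(y)=\int\mathbf E\big[\,|U_k(u)+K(u-y)|-|U_k(u)|\ \big|\ \mathcal A_{k-1}\big]\,du .$$
Then $|G_k|\le\|K\|$. The martingale differences of $T_n-m_n$ are $n^{-1/2}(G_k(Y_k)-\int G_k\,d\mu)$. The sum of their conditional variances is $\Gamma=n^{-1}\sum_k\operatorname{Var}_\mu G_k$, and $\mathbf E\Gamma=\operatorname{Var}T_n$.

Points $u$ with $v(u)=0$ contribute nothing and are ignored. At other points, $\mathbf E|\xi|\le\sqrt{wv/n}$ and $\operatorname{Var}\xi\ge v/(2n)$. Let $Q_m(u)$ be the largest probability that a sum of $m$ independent copies of $\xi(u)$ lies in an interval of length $6\kappa$. The Berry–Esseen inequality gives
$$\mathbf E|\xi(u)|\;Q_m(u)\le C\sqrt{w(u)/(m+1)},\qquad m\ge0.\tag{19}$$

For $|s|\le\kappa$ and $|s'|\le2\kappa$,
$$\big|\,|x+s+s'|-|x+s|-|x+s'|+|x|\,\big|\le2|s|\,\mathbf 1\{|x|\le3\kappa\}.$$
Replacing one observation changes $U_k$ on a set of measure at most 2. By (19) with $m=n-k$, it changes $G_k$ in $L_1(\mu)$ by at most $C\sqrt{h/(n-k+1)}$. It therefore changes $\Gamma$ by at most $C\sqrt{h/n}$. The bounded differences inequality yields
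$$\mathbf P\{|\Gamma-\operatorname{Var}T_n|\ge y\}\le2e^{-cy^2/h}.\tag{20}$$

We now estimate the variance. Let $s_k(u)=\mathbf E[\operatorname{sign}U_k(u)\mid\mathcal A_{k-1}]$. For $|s|\le\kappa$,
$$\big|\,|x+s|-|x|-s\operatorname{sign}x\,\big|\le2|s|\,\mathbf 1\{|x|\le\kappa\}.$$
By (19) and (11), the expected $L_1(\mu)$-distance between $G_k$ and $\int K(u-\cdot)s_k(u)\,du$ is at most $C(nh)^{-1/2}$. Let $\Sigma(u,u')$ and $r(u,u')$ be the covariance and the correlation of $\xi(u)$ and $\xi(u')$. Then
$$\operatorname{Var}T_n=\frac1n\sum_{k=1}^n\iint\Sigma(u,u')\,\mathbf E[s_k(u)s_k(u')]\,du\,du'+O\big((nh)^{-1/2}\big).$$

The expectation in this formula equals $\mathbf E[\operatorname{sign}U_k(u)\operatorname{sign}U_k'(u')]$, where $U_k'$ uses independent copies of $X_{k+1},\dots,X_n$. Put $\varepsilon=v(u)^{-1/2}+v(u')^{-1/2}$ and $\tau_k=(k-1)/(n-1)$. Divide the coordinates of $(U_k(u),U_k'(u'))$ by their standard deviations. The resulting vector is a constant of size $O(\varepsilon)$ plus a sum of independent centered vectors bounded by $C\varepsilon$. Its correlation is $\tau_kr$, so the eigenvalues of its covariance matrix are at least $1-\tau_k$. Bentkus's theorem, applied to the four quadrants, gives
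$$\mathbf E[s_k(u)s_k(u')]=\frac2\pi\arcsin(\tau_kr)+O\big(\varepsilon(1-\tau_k)^{-1/2}\big),\qquad k<n.$$

Since $\int|\Sigma(u,u')|\,du'\le2\|K\|\mathbf E|\xi(u)|$, we have $\iint|\Sigma|\le C$. By (11), also $\iint|\Sigma|\,\varepsilon\le C(nh)^{-1/2}$. The average of $(1-\tau_k)^{-1/2}$ over $k<n$ is bounded. Omitting $k=n$ and replacing the Riemann sum by an integral costs $O(1/n)$. Finally, $\frac2\pi r\int_0^1\arcsin(\tau r)\,d\tau=\varphi(r)$. Thus
$$\operatorname{Var}T_n=\iint\sqrt{\Sigma(u,u)\Sigma(u',u')}\;\varphi(r(u,u'))\,du\,du'+O\big((nh)^{-1/2}\big).\tag{21}$$

The integrand is at most $|\Sigma|\,|r|$, because $0\le\varphi(r)\le r^2$. For $|u-u'|>1$ we have $\Sigma(u,u')=-\mathbf E\xi(u)\mathbf E\xi(u')$, and hence $|r|\le Ch$. Such pairs contribute $O(h)$.

For $u'=u+t$ with $|t|\le1$, the Hölder condition gives
$$\Sigma(u,u')=h\|K^2\|\rho(t)f(hu)+O(h^{1+\gamma}).$$
Both variances equal $h\|K^2\|f(hu)+O(h^{1+\gamma})$. It follows that the integrand in (21) is
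$$h\|K^2\|\varphi(\rho(t))f(hu)+O(h^{1+\gamma}).$$
Indeed, this is immediate if $f(hu)\le Ch^\gamma$, and otherwise it follows from the Lipschitz continuity of $\varphi$. We use this expansion for $|hu|\le3Mh^{-\gamma/p}$ and the tail bound in (1) for the remaining $u$. We obtain
$$\operatorname{Var}T_n=\sigma^2+O\big(h^{\gamma(1-1/p)}+(nh)^{-1/2}\big).\tag{22}$$

By (20) and (22), the theorem of Fan and Shao applies to $\pm(T_n-m_n)/\sqrt{\operatorname{Var}T_n}$ with parameter $C\sqrt h$. It gives tail ratios tending to one for $x=o(h^{-1/6})$. By (22), $x_n^2|\operatorname{Var}T_n-\sigma^2|\to0$, so the standard deviation may be replaced by $\sigma$. ∎

*Proof of Theorem 3.* Since $\delta_n\to0$, we have $nh\ge1/(hL)$ for large $n$. Hence $h^{-\beta}=o((nh)^{1/4})$, and Lemma 4 applies with $x_n+1$ in place of $x_n$. As it covers both tails, the tail ratios also tend to one uniformly for $-1\le x\le0$.

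By Lemma 3, replacing $m_n$ by $\widehat m_n$ moves $(T_n-m_n)/\sigma$ by at most $\varepsilon_n=C(\delta_n+\sqrt h)$, except on an event of probability at most $\exp(-h^{-1/2})=o(\overline\Phi(x_n))$. Since $x_n\varepsilon_n\to0$, we have $\overline\Phi(x\pm\varepsilon_n)/\overline\Phi(x)\to1$ uniformly for $0<x<x_n$. The theorem follows. ∎

In the examples below, all centerings are statistics unless stated otherwise, and (2) remains in force.

**Example 1.** Let $p=\infty$ and $1/3\le\gamma<1$. A central limit theorem uniform over $\mathcal F$ is attainable if and only if
$$nh^2\log n\to\infty .$$
For $h=n^{-\alpha}$ with $3/7<\alpha\le1/2$, the uniformly attainable zones are exactly
$$x_n=o\big(\sqrt{nh^2\log n}\big).$$
Thus, in this setting, the quantity $nh^2$ appearing in Theorem 1 and in [15] can be improved by a factor $\log n$, and by no more.

**Example 2.** Let $\gamma=1$ and take the usual bandwidth $h=n^{-1/5}$. If $p<8/3$, then for every centering the central limit theorem fails at a generic $f\in\mathcal F$. If $8/3\le p<3$, the uniformly attainable zones are exactly
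$$x_n=o\big(n^{3/10-4/(5p)}\sqrt{\log n}\big).$$
If $p\ge3$, the statistic $\widehat m_n$ gives every zone $x_n=o(n^{1/30})$.

**Example 3.** Consider the class from Example 2 of [15]. Its densities vanish for $x<1$, satisfy $C_4x^{-r}\le f(x)\le C_5x^{-p}$ for $x\ge1$, and are $\gamma$-Hölder on $[1,\infty)$ with constant $C_6$. Assume that $1<p<r$, $C_4<r-1<C_5$ and $C_6>r(r-1)$.

In the proof of Theorem 2, take
$$g(x)=(1-\varepsilon)\max\{f(x)-\varepsilon',C_4x^{-r}\}+s\,(r-1)x^{-r},\qquad x\ge1,$$
where $s$ makes $g$ a density. As $\varepsilon'\to0$, $s$ decreases to $\varepsilon$. So, for small $\varepsilon'$, the density $g$ satisfies all three constraints with strictly better constants. Moreover, $g(x)=O(x^{-r})$.

Choose $t_n=\varepsilon_1(nh/L^2)^{1/p}$, $S=\lfloor t_n/(2h)\rfloor$ and $J\subset[t_n,2t_n]$. The peaks have height at most $A\varepsilon_1^pt_n^{-p}$, so they fit under the upper envelope when $\varepsilon_1$ is small. Condition (7) holds because $nh\,t_n^{-r}=o(1/L)$. Hence Theorem 2 holds for this class with $\delta_n$ replaced by $\delta_n(\log n)^{-2/p}$, and with constants depending on the class.

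For $p>2$, Theorem 3 holds for this class unchanged, since the jump at $x=1$ adds only $O(h)$ to (22). Between the two bounds there remains a factor $(\log n)^{2/p}$.

Now let $h=n^{-\alpha}$ with $0<\alpha<1/2$. With exact centering, [15] gives a zone growing as a power of $n$ for every $p>1$. With any data-driven centering, even the central limit theorem fails at a generic density of this class as soon as
$$\alpha>\frac{p-2}{2(p-1)}.$$
For $p\le2$ this includes every such $\alpha$.
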